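# Round Lower Bounds for Zero-Respecting Distributed Coordinate Descent under Every Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** With full updates, the distributed coordinate descent method Hydra² needs $O(\sqrt{\sigma\Lambda})$ rounds. Here $\sigma$ is the squared norm of the column-normalized data matrix, and $\Lambda$ is the squared distance to a solution divided by the accuracy. We determine, up to logarithms, how much a zero-respecting method can save by optimizing the partition among $c$ nodes and working more between rounds. Our lower bounds hold for every partition computed from the data matrix. For least squares in high dimension, with any prescribed number of local steps per round, $\Omega(\sqrt{\min\{\sigma,c\}\Lambda}/\log c)$ rounds are necessary. If the right-hand side and box constraints are chosen after the partition, $\Omega(\sqrt{\sigma\Lambda})$ rounds are necessary, even with two nodes and unlimited local work. If instead the partition is drawn once at random after the problem is fixed, exact local solves give $\tilde O(\sqrt{c\Lambda})$ rounds for every smooth convex loss and separable convex regularizer.

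**Keywords:** coordinate descent, distributed algorithms, data partitioning, lower bounds.

## 1. Introduction

We study the number of communication rounds needed to solve
$$\min_{x\in\mathbb R^d} L(x):=f(x)+\sum_{i=1}^dR_i(x^i).\tag{1}$$
Each $R_i$ is closed and convex with $R_i(0)<\infty$. The loss $f$ is convex and differentiable, and for some $A\in\mathbb R^{n\times d}$ it satisfies
$$f(x+y)\le f(x)+f'(x)^\top y+\tfrac12\|Ay\|^2\qquad\text{for all }x,y.\tag{2}$$
We scale the coordinates so that the columns $a_i$ of $A$ have unit norm, and put $M=A^\top A$ and $\sigma=\|M\|\in[1,d]$. We assume that a minimizer $x_*$ with $\|x_*\|\le\Delta$ exists. For a target accuracy $\epsilon\le\Delta^2$ we write $\Lambda=\Delta^2/\epsilon$.

In Hydra [2] and in its accelerated version Hydra², due to Fercoq, Qu, Richtárik and Takáč [1], the columns are split among $c\ge2$ nodes. Each node updates $\tau$ of its $s=d/c$ coordinates per round. For $\tau=s$, Hydra² needs $O(\sqrt{\sigma\Lambda})$ rounds. A main conclusion of [1] is that for $\tau\ge2$ the partition barely affects the complexity bound of Hydra². This leaves open how much another method could gain from a well chosen partition.

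With one gradient step per round, Nesterov's lower bound [3] applies to any partition, but it weakens as local steps are added. Distributed lower bounds are known for adversarially placed data [4], for column partitions under restrictions on the local operations [5], and for randomly placed data [6]. They use a chain of coupled variables. A partition that cuts the chain into $c$ intervals lets local computation traverse it in $c$ rounds. We know of no earlier bound that allows both many local steps and a partition optimized for the data.

We prove such bounds (Theorems 2 and 3) by replacing the chain with an expander, and we match them up to logarithms (Theorems 4 and 5). For constrained problems the answer depends on whether the partition is fixed or random. We also find the sharp form of the partition bound in [1] (Theorem 1).

## 2. The Model

A *partition* $\mathcal P=\{\mathcal P_1,\dots,\mathcal P_c\}$ splits $\{1,\dots,d\}$ into sets of size $s$. It may depend arbitrarily on $A$, but not on the rest of the problem.

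We use a distributed version of the zero-respecting condition [4, 9]. Initially all coordinates are *asleep*. During a round, node $l$ repeats the following *step*.

- It evaluates derivatives $f_i'(x)$ with $i\in\mathcal P_l$ at any number of points $x$. These points must be supported on coordinates that were awake when the round began, or that node $l$ woke in earlier steps.
- It may wake $i\in\mathcal P_l$ if $0\notin f_i'(x)+\partial R_i(0)$ at one of these points.

After $k$ rounds the method outputs any vector $x_k$ supported on the awake coordinates. Its *depth* is the largest number of steps that a node makes in a round. Message sizes and randomness are unrestricted. From now on, "method" means a method of this kind.

Started at zero, Hydra and Hydra² have depth one. Methods that solve a local subproblem by proximal gradient or coordinate steps, as in [10], have larger depth.

Given sets $U_1,U_2,\dots$, call a sequence *$k$-covered* if it can be cut into at most $k$ consecutive pieces, each contained in one of the sets. Subsequences inherit this property.

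**Lemma 1.** Let $f(x)=\frac12\|Ax-b\|^2$ and $0\in\partial R_i(0)$ for all $i$. If $i$ is awake after $k$ rounds, then there are awake coordinates $i_1,\dots,i_m=i$ such that

- $(A^\top b)^{i_1}\ne0$ and $M_{i_ji_{j+1}}\neq0$ for all $j<m$;
- the sequence is $k$-covered by $\mathcal P_1,\dots,\mathcal P_c$.

For a method of depth $K$ we may take $m\le kK$.

*Proof.* When $i$ woke, $(Mx)^i\ne(A^\top b)^i$ at some permitted point $x$. So either $(A^\top b)^i\neq0$, or $M_{i'i}\ne0$ for a coordinate $i'$ woken in an earlier round or in an earlier step of the same node. Repeat the argument with $i'$. ∎

## 3. Effect of the Partition on Stepsizes

We first treat Hydra² itself. Let $s\ge2$, $p=\tau/s$ and $\alpha=\frac{s-\tau}{s-1}$. Let $B_{\mathcal P}$ be the block diagonal part of $M$ for the partition $\mathcal P$. By the second moment identity of [2], restated in [1], a diagonal matrix $D$ satisfies the ESO assumption of [1] for all $f$ obeying (2) if and only if
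$$Q_{\mathcal P}:=\alpha I+pM-\tfrac\alpha sB_{\mathcal P}\preceq D.$$
We then call $D$ *admissible* for $\mathcal P$.

For particular stepsize formulas, [1] bounds the effect of the partition by $1+1/(\tau-1)$ and suggests that it can be very large when $\tau=1$. A formula for $\tau=1$ that does not involve the partition appears in [11]. The next result covers all admissible stepsizes.

**Theorem 1.** If $D$ is admissible for one partition, then $\big(1+\frac{s-\tau}{\tau(s-1)}\big)D$ is admissible for every partition. In general, no factor below $1+\frac{s-\tau}{\tau s}$ has this property. Hence, for each $\tau\ge1$, the best factor depending only on $\tau$ is $1+1/\tau$.

*Proof.* Since $B_{\mathcal P}\preceq sI$, we have $pM\preceq Q_{\mathcal P}\preceq D$. Taking block diagonal parts gives $pB_{\mathcal P}\preceq D$. Therefore, for any $\mathcal P'$,
$$Q_{\mathcal P'}\preceq Q_{\mathcal P}+\tfrac\alpha sB_{\mathcal P}\preceq(1+\alpha/\tau)D.$$
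For the second claim, let $c=s$ and take $s$ copies of each of $s$ orthonormal columns. If equal columns share a node, then $B_{\mathcal P}=M$ and $\lambda_{\max}(Q_{\mathcal P})=\tau$. If each node has one copy of each column, then $B_{\mathcal P'}=I$ and $\lambda_{\max}(Q_{\mathcal P'})=\tau+(s-\tau)/s$. ∎

Thus repartitioning changes the leading term of the iteration bound in [1] by a factor of at most $\sqrt2$, even for $\tau=1$.

## 4. New Lower Bounds

### 4.1. Walks on expanders

We use two known results. A bipartite $(q+1)$-regular graph is *Ramanujan* if all singular values of its biadjacency matrix except the largest are at most $2\sqrt q$.

**Lemma 2** ([12, 13]).

1. For each prime $q\equiv1\pmod 4$ and all large $N$, there is a bipartite $(q+1)$-regular Ramanujan graph with between $N$ and $10N$ vertices and girth at least $\log_qN$.
2. The edges of any bipartite $(q+1)$-regular graph can be given signs so that the signed adjacency matrix has norm at most $2\sqrt q$.

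The range of sizes in part 1 follows from [12] and the prime number theorem for arithmetic progressions.

Let $(V,E)$ be a bipartite Ramanujan graph. Let $v_0,v_1,\dots$ be the non-backtracking random walk from a uniform vertex, and put $e_j=\{v_j,v_{j+1}\}$. The following lemma builds on the usual confinement estimate for expander walks [14].

**Lemma 3.** Let either $\Omega=V$ and $\xi_j=v_j$, or $\Omega=E$ and $\xi_j=e_{2j}$. Let the sets $U_l\subseteq\Omega$ satisfy $|U_l|\le\delta|\Omega|$ and $\sum_l|U_l|\le h|\Omega|$. Put
$$\kappa=(1+1/q)^2(\delta+2/\sqrt q),$$
and let $w\ge1$ be an integer with $h\kappa^w\le1/4$. If $t\ge2kw$, then $\xi_0,\dots,\xi_t$ is $k$-covered with probability at most $1/2$.

*Proof.* First consider the simple random walk. In the edge case, condition on the side containing $v_0$. Then $(\xi_j)$ is a Markov chain with uniform start and a doubly stochastic transition matrix $Q$. We claim that its principal submatrix $Q_l$ on $U_l$ has norm at most $\delta+2/\sqrt q$.

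Let $\Pi$ be the projection onto the constant vectors. Its principal submatrix on $U_l$ has norm at most $\delta$. In the vertex case, $Q\preceq\Pi+(2/\sqrt q)I$, and the norm of the symmetric nonnegative matrix $Q_l$ equals its largest eigenvalue. In the edge case, the nonzero singular values of $Q$ are those of the biadjacency matrix divided by $q+1$, so $\|Q-\Pi\|\le2/\sqrt q$. The claim follows in both cases.

Hence $\xi_0,\dots,\xi_w$ all lie in $U_l$ with probability
$$\frac{\mathbf 1^\top Q_l^w\mathbf 1}{|\Omega|}\le\frac{|U_l|}{|\Omega|}(\delta+2/\sqrt q)^w.$$
Forbidding backtracking multiplies the probability of each trajectory by at most $(1+1/q)^{2w}$. We now sum over $l$ and use stationarity. Each window $\xi_j,\dots,\xi_{j+w}$ of the non-backtracking walk lies in a single set with probability at most $h\kappa^w\le1/4$.

There are $t-w+1$ windows, and each cut splits at most $w$ of them. In a $k$-covered sequence, at least half of the windows therefore lie in a single set. Markov's inequality finishes the proof. ∎

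In both constructions below, $A$ consists of $h$ *copies* of each column of a matrix $A_0$ whose columns are indexed by $\Omega$. Thus $Ax=A_0y$, where $y$ sums the entries of $x$ over the copies of each column.

To make $d$ a multiple of $c$, we append fewer than $c$ orthonormal columns on new rows, where $b$ vanishes. These coordinates never wake. We always take $|\Omega|\ge100c$, so that $s\le1.01h|\Omega|/c$.

### 4.2. Least squares

In the first bound there is no regularizer, so the partition is chosen with full knowledge of the Hessian. The symbol $c_0$ denotes a positive absolute constant.

**Theorem 2.** Let $c\ge2$, $1\le h\le c/2$ and $k,K\ge1$ be integers. There are a matrix $A$ with $\sigma\le2h$, a radius $\Delta>0$ and a distribution of vectors $b$ with the following properties. The function $L(x)=\frac12\|Ax-b\|^2$ always has a minimizer of norm at most $\Delta$. For every partition, with probability at least $1/3$ over $b$, every method of depth $K$ has
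$$L(x_k)-L(x_*)\ge c_0\Big(\frac{\log(c/h)}{\log c}\Big)^2\frac{h\Delta^2}{k^2}.$$

The bound does not depend on $K$, but the dimension is exponential in $kK$.

*Proof.* **The matrix.** Choose a prime $q\ge10^4c^2$ with $q\equiv1\pmod4$, and set
$$w=\Big\lceil\frac{2\log(4h)}{\log(c/h)}\Big\rceil\le\frac{5\log c}{\log(c/h)},\qquad T=2kw,\qquad\gamma=1-\frac1T,\qquad g=2T+kK.$$
By Lemma 2, take a bipartite Ramanujan graph of girth greater than $2g+1$, with a signed adjacency matrix $W$ of norm at most $2\sqrt q$. Define
$$M_0=I-\frac{W}{\sqrt q\,(\gamma+1/\gamma)},\qquad A_0=M_0^{1/2}.$$
The matrix $M_0$ has unit diagonal and norm at most $2$, so $\sigma\le2h$. Its smallest eigenvalue is at least
$$\frac{(1-\gamma)^2}{1+\gamma^2}\ge\frac1{2T^2}.\tag{3}$$

**The right-hand side.** Pick a uniform root $o\in V$. The ball of radius $g$ around $o$ is a tree. For a vertex $v$ at distance $t\le g$ from $o$, put
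$$\hat y^v=\pm(\gamma/\sqrt q)^t,$$
where the sign is the product of the signs on the geodesic from $o$ to $v$. Put $\hat y^v=0$ outside the ball. This is a damped version of the Alon–Boppana test vector [15]. Let $b=A_0\hat y$.

For $1\le t\le g$, the sphere of radius $t$ contributes $(1+1/q)\gamma^{2t}$ to $\|\hat y\|^2$. Hence $\|\hat y\|^2\le2T$. Splitting $\hat y$ equally among the copies gives a minimizer of squared norm at most $\Delta^2:=2T/h$.

A vertex $v$ at distance $1\le t<g$ has one parent and $q$ children, so
$$(W\hat y)^v=\sqrt q\,(1/\gamma+\gamma)\,\hat y^v.$$
Therefore $A_0^\top b=M_0\hat y$ vanishes at all such vertices.

**The awake set.** Let $U_l$ consist of the vertices with a copy on node $l$. Suppose that a copy of $v$ is awake, where $v$ is at distance less than $2T$ from $o$. Lemma 1 gives a $k$-covered walk with at most $kK$ vertices, possibly with repetitions, that ends at $v$.

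This walk stays at distance less than $g$ from $o$. It must therefore start at $o$, and it lies in the tree. It contains the geodesic from $o$ to $v$ as a subsequence, so the geodesic is $k$-covered.

The geodesic from $o$ to a uniform vertex at distance $t$ is a non-backtracking random walk. Lemma 3 applies with $\delta=1.01h/c$, because
$$\kappa\le1.1h/c\le\sqrt{h/c}\qquad\text{and so}\qquad h\kappa^w\le1/4.$$
Let $Z$ be the fraction of vertices at distance $t$ whose geodesics are not $k$-covered, averaged over $T\le t<2T$. Then $0\le Z\le1$ and $\mathbb EZ\ge1/2$. Hence $Z\ge1/4$ with probability at least $1/3$.

For these $t$ we have $\gamma^{2t}\ge2^{-8}$. When $Z\ge1/4$, the vector $y$ corresponding to any output thus satisfies $\|y-\hat y\|^2\ge2^{-10}T$. By (3),
$$L(x_k)-L(x_*)\ge\frac{2^{-10}T}{4T^2}=2^{-13}\frac{h\Delta^2}{T^2}.$$
It remains to substitute $T=2kw$. ∎

### 4.3. Box constraints

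With constraints we can drop the bound on the depth and work in polynomial dimension. If the constraints are chosen after the partition, we can also drop the condition $h\le c/2$. Consider
$$\min\ \tfrac12\|Ax-b\|^2\quad\text{subject to}\quad|x^i|\le u^i\ \ (i=1,\dots,d).\tag{4}$$

**Theorem 3.** Let $c\ge2$ and $h,k\ge1$ be integers. There is a matrix $A$ with $\sigma\le102h$, and with $d$ polynomial in $c,h,k$, for which the following hold. In each part, $\Delta>0$ is a fixed bound on the norm of a minimizer.

**(a)** For every partition there are $b,u$ such that every method, of any depth, has
$$L(x_k)-L(x_*)\ge c_0\,h\Delta^2/k^2.$$

**(b)** If $h\le c/2$, there is a distribution of $(b,u)$ such that for every partition, with probability at least $1/4$, every method of any depth has
$$L(x_k)-L(x_*)\ge c_0\,h\Delta^2/(k\log 2h)^2.$$

*Proof.* **The matrix.** Take $q=101$ and $\delta=3/4$, so that $\kappa<0.97$ in Lemma 3. In part (a), let $w$ be an absolute constant with $\kappa^w\le1/4$. In part (b), choose $w=O(\log2h)$ with $h\kappa^w\le1/4$. Put $t=2kw$ and $m=4t+1$.

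Let $g$ be the least integer with $q^g\ge4m^2$ for both values of $m$. Lemma 2 gives a graph of polynomial size and girth greater than $2g$. Let $A_0$ be its oriented incidence matrix divided by $\sqrt2$. The columns have unit norm, and $\sigma\le(q+1)h$.

The walk $v_0,\dots,v_m$ is a simple path with probability at least $3/4$. Indeed, $v_i=v_j$ with $i<j$ requires $j-i>2g$. Given $v_0,\dots,v_{j-g}$, the vertex $v_j$ is uniform on $q^g$ distinct vertices. A union bound gives failure probability at most $m^2q^{-g}\le1/4$.

**Selecting copies.** In part (b), select all copies of every edge, and let $U_l$ consist of the edges with a copy on node $l$. These sets satisfy the assumptions of Lemma 3.

In part (a), colour $\lfloor c/2\rfloor$ nodes red and the others blue, and give each copy the colour of its node. Each colour has more than $0.32$ of all copies. Since $\frac14+\frac34\cdot\frac1{12}<0.32$, at least a quarter of the edges have $h/12$ or more red copies. The same is true for blue.

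Order the edges by their number of red copies. Colour the top $\lceil|E|/4\rceil$ red, the bottom $\lceil|E|/4\rceil$ blue, and the rest by majority. For each edge, select only the copies of its own colour. There are at least $h/12$ of them.

Let $U_1,U_2$ be the two colour classes of edges. They are disjoint and have size at most $3|E|/4$, so Lemma 3 applies with $1$ in place of $h$. The selected copies on any one node all belong to edges of a single class.

In both parts we conclude that, with probability at least $1/4$,
$$v_0,\dots,v_m\text{ is a simple path, and }e_0,e_2,\dots,e_{2t}\text{ is not $k$-covered.}\tag{5}$$

**The instance.** Given a simple path, let $b$ be the unit vector at $v_0$. Set $u^i=2$ for the selected copies of $e_0,\dots,e_{m-1}$, and $u^i=0$ for all other coordinates. In part (a), use any path satisfying (5). In part (b), use the random walk conditioned on being simple. Its distribution does not involve the partition, and (5) still has probability at least $1/4$.

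For feasible $x$, the residual $b-Ax$ is supported on the path and its entries sum to one. It can be made uniform by a vector $y$ with $|y^e|\le\sqrt2$. Splitting $y$ equally among the selected copies gives
$$L(x_*)=\frac1{2(m+1)},\qquad\|x_*\|^2\le\Delta^2:=\frac{24m}h.$$

Coordinates with $u^i=0$ never wake. Among the path edges, only $e_0$ meets $v_0$, and only consecutive edges meet each other. By Lemma 1 and (5), all copies of $e_j$ with $j\ge2t$ are asleep after $k$ rounds.

The residual of $x_k$ is therefore supported on $2t+1=(m+1)/2$ vertices. This gives $L(x_k)\ge1/(m+1)$, and so
$$L(x_k)-L(x_*)\ge\frac1{4m}=\frac{h\Delta^2}{96m^2}.$$
Since $m\le9kw$, both parts follow. ∎

**Remark (LASSO).** Theorem 3 also holds for LASSO, with only the right-hand side varying, for methods whose evaluation points have norm at most a prescribed $B$. Let $\zeta^i=\operatorname{sign}(x_*^i)$, let $\eta>0$ be small, and use
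$$A'=\begin{pmatrix}\sqrt{1-\eta^2}\,A\\ \eta I\end{pmatrix},\qquad b'=\begin{pmatrix}b\\ \lambda\zeta/\eta\end{pmatrix},\qquad\lambda=\sigma B+1.$$
Up to a constant, $\frac12\|A'x-b'\|^2+\lambda\|x\|_1$ equals
$$\tfrac12\big\|\sqrt{1-\eta^2}\,Ax-b\big\|^2+\tfrac{\eta^2}2\|x\|^2+\lambda\sum_i(|x^i|-\zeta^ix^i).$$
Coordinates with $u^i=0$ have $|f_i'|\le\lambda$ at every evaluation point, so they never wake. Any other coordinate can wake only if $f_i'\ne-\lambda\zeta^i$, so the argument of Lemma 1 applies with the original $A$ and $b$.

Among vectors supported on $\{i:u^i>0\}$, the point $x^\circ=x_*/\sqrt{1-\eta^2}$ minimizes the first and third terms. The minimizer of the whole objective on this support therefore has norm at most $\|x^\circ\|$. Comparison with $x=0$ shows that its residual in the first term has norm at most $1\le\lambda$, so it is a global minimizer. The error of $x_k$ is at least $1/(4m)-\eta^2\|x^\circ\|^2/2$, and a small $\eta$ changes only $c_0$.

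## 5. Matching Upper Bounds

### 5.1. A fixed partition for least squares

The first upper bound combines preconditioning by the data of one node [16] with the following result of Cohen, Nelson and Woodruff [17]. If $G=\sum_ig_ig_i^\top\preceq I$ has trace at most $r$, where $r\ge1$, then there are weights $w_i\ge0$, at most $C_1r$ of them nonzero, with $\|\sum_iw_ig_ig_i^\top-G\|\le1/2$. Here $C_1\ge1$ is an absolute constant.

**Theorem 4.** For every $A$ there are a partition and a method of depth $O(\sqrt\sigma)$ that, for every $b$, minimize $\frac12\|Ax-b\|^2$ to accuracy $\epsilon$ in $O(\sqrt{c\Lambda}\log(2\sigma\Lambda))$ rounds.

*Proof.* Let $H=AA^\top$ and $\lambda=C_1c$. Apply the quoted result to $g_i=(H+\lambda I)^{-1/2}a_i$ with $r=d/\lambda$. We obtain $\tilde H=\sum_iw_ia_ia_i^\top$, with at most $s$ nonzero terms, such that
$$\tfrac12(H+\lambda I)\preceq\tilde H+\lambda I\preceq\tfrac32(H+\lambda I).$$
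If $d<\lambda$, then $\tilde H=0$ already satisfies this. Place the columns used by $\tilde H$ on node 1. Chebyshev approximation gives a polynomial $\psi$ of degree $O(\sqrt\sigma)$ such that $\psi(\tilde H)$ is within a factor $2$ of $(\tilde H+\lambda I)^{-1}$.

Let $\mu=1/\Lambda$, and let $x_\mu$ minimize $L(x)+\frac\mu2\|x\|^2$. Then $\|x_\mu\|\le\Delta$, and $y_\mu=Ax_\mu$ solves $(H+\mu I)y=Hb$. Run Chebyshev iteration on this system from zero, with preconditioner $\psi(\tilde H)$. The condition number is $O(c\Lambda)$.

Output $x=A^\top(b-y)/\mu$. Then $\|x-x_\mu\|\le\sqrt\sigma\Lambda\|y-y_\mu\|$ and
$$L(x)\le L(x_*)+\epsilon/2+\sigma\|x-x_\mu\|^2.$$
Since $\|y_\mu\|\le\sqrt\sigma\Delta$, it suffices to reduce the initial error by a factor polynomial in $2\sigma\Lambda$. This takes the stated number of iterations.

Finally, store every vector in the form $Az$. We have
$$Hb-(H+\mu I)Az=-A(f'(z)+\mu z),\qquad\tilde HAz=A\operatorname{Diag}(w)(f'(z)-f'(0)).$$
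So an iteration consists of one round on all nodes and one round of depth $O(\sqrt\sigma)$ on node 1. ∎

### 5.2. A random partition for general problems

Random placement is known to help for regularized least squares [7]. For general smooth finite sums, [6] stores fresh samples for each stage, and [8] repartitions the data during the run. We use one partition and reuse the same samples throughout.

Fix $\lambda>0$, and let
$$P(z)=\arg\min_x\big\{L(x)+\tfrac\lambda2\|x-z\|^2\big\}.$$
For $\pi\in(0,1]$, a set $S$ of coordinates and a point $\tilde x$, define $\Phi_{S,z}(\tilde x)$ in two stages.

1. Find $\xi\in\mathbb R^S$ minimizing
$$f(x')+\frac1\pi\sum_{i\in S}\Big(R_i(\xi^i)+\frac\lambda2(\xi^i-z^i)^2\Big).$$
Here $x'$ has entries $\tilde x^i+(\xi^i-\tilde x^i)/\pi$ on $S$ and agrees with $\tilde x$ elsewhere.
2. For every $i$, set $\Phi_{S,z}(\tilde x)^i=\operatorname{prox}_{R_i/\lambda}\big(z^i-f_i'(x')/\lambda\big)$.

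If $S\subseteq\mathcal P_1$, this takes two rounds. The first stage fits the model because its solution is a limit of proximal gradient steps. The subproblem is a coordinate analogue of the one in DANE [18], and we analyze it by a leave-one-out argument as in [19].

**Lemma 4.** Fix $z$ and $\tilde x$. Let $S$ contain each coordinate independently with probability $\pi$, and let $\lambda\pi=8$. Then
$$\mathbb E\|\Phi_{S,z}(\tilde x)-P(z)\|^2\le\tfrac14\|\tilde x-P(z)\|^2.$$

*Proof.* By (2) and convexity, $f$ is affine along each direction in $\ker A$, with a slope independent of the base point. After moving a linear term into the regularizer, which does not change $\Phi$, we may write $f(x)=\phi(Ax)$ with $\phi$ convex and $1$-smooth. Thus
$$\|\phi'(y)-\phi'(\bar y)\|^2\le(\phi'(y)-\phi'(\bar y))^\top(y-\bar y).\tag{6}$$
Put $\hat x=P(z)$, $\hat u=\phi'(A\hat x)$, $v=\tilde x-\hat x$ and
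$$r_i(u)=\operatorname{prox}_{R_i/\lambda}(z^i-a_i^\top u/\lambda)-\hat x^i.$$
Then $r_i(\hat u)=0$ and $r_i$ is $(1/\lambda)$-Lipschitz. Firm nonexpansiveness of the proximal map gives
$$a_i^\top(u-\bar u)\,(r_i(u)-r_i(\bar u))\le-\lambda(r_i(u)-r_i(\bar u))^2.\tag{7}$$

Let $u_S=\phi'(Ax')$. The error to be bounded has entries $r_i(u_S)$. The optimality condition of stage 1 says that $\xi^i=\hat x^i+r_i(u_S)$, so
$$Ax'=A\hat x+e_S+\frac1\pi\sum_{i\in S}a_ir_i(u_S),\qquad e_S:=Av-\frac1\pi\sum_{i\in S}a_iv^i.\tag{8}$$
Combining (6), (7) and (8), we get
$$\frac\lambda\pi\sum_{i\in S}r_i(u_S)^2\le(u_S-\hat u)^\top e_S-\|u_S-\hat u\|^2\le\tfrac14\|e_S\|^2.$$
By independence and $\|a_i\|=1$, we have $\mathbb E\|e_S\|^2\le\|v\|^2/\pi$. Hence
$$\sum_{i=1}^d\mathbb E\,r_i(u_{S\cup\{i\}})^2=\frac1\pi\,\mathbb E\sum_{i\in S}r_i(u_S)^2\le\frac{\|v\|^2}{32}.\tag{9}$$

Now let $i\notin S$, and apply (6) to the two points (8) for $S\cup\{i\}$ and $S$. By (7), the terms indexed by $S$ contribute a nonpositive amount. What remains gives
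$$\|u_{S\cup\{i\}}-u_S\|\le|r_i(u_{S\cup\{i\}})-v^i|/\pi.$$
Since $r_i$ is $(1/\lambda)$-Lipschitz,
$$|r_i(u_S)|\le\tfrac98|r_i(u_{S\cup\{i\}})|+\tfrac18|v^i|.$$
This also holds trivially for $i\in S$. The lemma follows from (9), Minkowski's inequality and $\frac9{8\sqrt{32}}+\frac18<\frac12$. ∎

We use this step inside an accelerated proximal point method [20]. Lemma 4 requires the centre $z$ to be independent of the samples. We arrange this by randomly rounding the iterates, the device that Saks and Zhou [21] used to reuse a random seed.

> **Algorithm 1.** Input: integers $J,N$, sets $S_1,\dots,S_J\subseteq\mathcal P_1$, grid width $\eta$.
>
> Write $\tilde P(z)=\Phi_{S_J,z}\circ\dots\circ\Phi_{S_1,z}(z)$. Set $x_0=z_0=0$.
>
> For $j=1,\dots,N$:
> 1. Draw $\theta_j$ uniformly from $[0,1)$.
> 2. Set $x_j^i=\eta\lfloor\tilde P(z_{j-1})^i/\eta+\theta_j\rfloor$ for all $i$.
> 3. Set $z_j=x_j+\frac{j-1}{j+2}(x_j-x_{j-1})$.
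>
> Output the result of one proximal gradient step from $\tilde P(x_N)$, with stepsize $1/d$.

Rounding preserves zeros, so this is a method in the sense of Section 2. When $f(x)=\phi(Ax)$, each node sends one vector in $\mathbb R^n$ per round.

**Theorem 5.** Fix a problem (1) satisfying (2), and let $0<\rho<1$. Draw the partition uniformly at random. There is a method, using exact local solves, that reaches accuracy $\epsilon$ with probability at least $1-\rho$ in
$$O\big(\sqrt{c\Lambda}\,\log^{3/2}(d\Lambda/\rho)\big)\quad\text{rounds.}$$

*Proof.* If $s<6\log(2/\rho)$, then $\sigma\le d<6c\log(2/\rho)$, and Hydra² with $\tau=s$ suffices. Otherwise use Algorithm 1 with
$$\pi=\frac1{2cJ},\qquad\lambda=16cJ,\qquad N=\lceil4\sqrt{\lambda\Lambda}\rceil,\qquad\eta=\frac\Delta{\sqrt d\,N(N+1)}.$$
Choose $J=O(\log(d\Lambda/\rho))$ so that $22dN^4\le\rho2^J$. The number of rounds is $O(JN)$, as claimed.

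**The samples.** Draw $S_1,\dots,S_J$ independently, as in Lemma 4. The size of their union is binomial with mean at most $s/2$. It exceeds $s$ with probability at most $e^{-s/6}\le\rho/2$. In that case declare failure and take a uniform partition.

Otherwise, extend the union at random to $\mathcal P_1$ and split the remaining coordinates at random. By symmetry the partition is uniform. So, given a uniform partition, node 1 can draw the sets from their conditional distribution without moving any data.

**An ideal run.** Consider the iterates obtained with $P$ in place of $\tilde P$ and the same $\theta_j$. They are independent of the samples. Let
$$F(z)=L(P(z))+\tfrac\lambda2\|P(z)-z\|^2$$
be the Moreau envelope. It is convex and $\lambda$-smooth, has the same minimizers and minimum as $L$, and satisfies $P(z)=z-F'(z)/\lambda$.

The ideal run is thus the accelerated gradient method for $F$, with errors of norm at most $\eta\sqrt d$ in the iterates. By [22, Proposition 2],
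$$F(x_j)-L(x_*)\le\frac{2\lambda}{(j+1)^2}\Big(\Delta+2\sum_{i\le j}i\,\eta\sqrt d\Big)^2\le\frac{8\lambda\Delta^2}{(j+1)^2}.\tag{10}$$
In particular, $\|x_j-P(x_j)\|\le4\Delta$ for all $j\le N$. Since $P$ is nonexpansive,
$$\|x_{j+1}-x_j\|\le\|z_j-x_j\|+5\Delta.$$
By induction, $\|z_j-x_j\|\le5j\Delta$. As $I-P$ is also nonexpansive, $\|z_j-P(z_j)\|\le5N\Delta$ for $j<N$.

**The actual run.** Applying Lemma 4 $J$ times at the ideal point $z_j$ gives
$$\mathbb E\|\tilde P(z_j)-P(z_j)\|_1\le5\sqrt d\,N\Delta\,2^{-J}.$$
Two numbers at distance $a$ are rounded differently with probability at most $a/\eta$. Summing over coordinates and iterations, the actual and ideal iterates coincide except with probability $10dN^42^{-J}$.

For the ideal $x_N$, inequality (10) gives $L(P(x_N))\le L(x_*)+\epsilon/2$ and $\|x_N-P(x_N)\|^2\le\epsilon/\lambda$. Since $f$ is $d$-smooth, the final step returns a point of value at most
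$$L(P(x_N))+\tfrac d2\|\tilde P(x_N)-P(x_N)\|^2.$$
By Lemma 4 and Markov's inequality, the last term exceeds $\epsilon/2$ with probability at most $d4^{-J}$. The three failure probabilities sum to at most $\rho$. ∎

## 6. Comparison of Fixed and Random Partitions

The table gives the worst-case number of rounds for the best zero-respecting method and the best partition rule, over matrices with $\|M\|\le\sigma$, where $\sigma\ge102$. For the lower bounds we take the largest permitted $h$. For the upper bounds we take the better of Hydra² with $\tau=s$ and the methods of Section 5.

| Problem | Partition | Rounds | Tight up to | Theorems |
|---|---|---|---|---|
| Least squares, depth independent of $d$ | computed from $A$ | $\sqrt{\min\{\sigma,c\}\Lambda}$ | logarithms of $c,\sigma,\Lambda$ | 2, 4 |
| General (1) | fixed before $f$ and $R$ are chosen | $\sqrt{\sigma\Lambda}$ | a constant | 3(a) |
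| General (1) | drawn at random afterwards | $\sqrt{\min\{\sigma,c\}\Lambda}$ | logarithms of $d,\Lambda$ | 3(b), 5 |

Hydra² with $\tau=s$ is therefore optimal up to a constant in the second row. The same holds in the first row when $\sigma\le c^{0.99}$, because the logarithmic factor in Theorem 2 is then bounded below.

The last two rows can be far apart. Take $c=2$, $\Lambda=1$ and the matrix of Theorem 3 with $k$ a small multiple of $\sqrt h$, so that $d$ is polynomial in $h$. Every fixed partition has a box-constrained instance that needs $\Omega(\sqrt h)$ rounds. Each such instance is solved on a fresh random partition in $O(\log^{3/2}h)$ rounds with probability $0.99$.

These results count rounds, and do not settle the arithmetic cost when $\tau\ll s$. The lower bounds do not cover methods outside Section 2, such as gathering all the data on one node.
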